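# Sampling Horizons of Relaxed Dissipativity for Linear Stochastic Networks: A Linear Recurrence Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed dissipativity approach of Lavaei, Soudjani and Zamani builds finite abstractions of a stochastic network from storage functions that decay after $M$ steps, with local inputs applied at the last step. We determine which sets can occur as the set of horizons $M$ at which its matrix inequalities are feasible. For linear networks without external inputs, they are the empty set and the cofinite sets closed under taking multiples. For linear networks with inputs and rational coefficients, they are exactly the finite Boolean combinations of sign sets of integer linear recurrence sequences. Each such combination is attained with scalar subsystems, *one* input and *one* unstable eigenvalue. Consequently, deciding whether a rational network has a feasible horizon is equivalent to the point-to-semialgebraic orbit problem. The question is decidable up to total dimension three, whereas an algorithm for four scalar subsystems would compute Diophantine approximation constants for which no algorithm is known. For scalar subsystems, we also bound all feasible horizons explicitly when a simple unstable mode, isolated in modulus, is shared by several subsystems. Finally, we exhibit three subsystems whose feasible horizons form an aperiodic set of density $1/3$.

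## 1. Introduction

**Motivations.** Compositional constructions of finite Markov decision processes (MDPs) usually require stabilizable subsystems. Lavaei, Soudjani and Zamani [LSZ19] weaken this requirement by running the interconnected system for $M$ steps before decomposing it. To keep the synthesis decentralized, they let the external inputs act only at the last of these steps.

A user of this method must first find a suitable $M$. The authors note that they know no general condition on the network, and no bound on $M$, ensuring even that the sampled subsystems are stabilizable [LSZ19, Section 2.4]. We ask about their complete certificate: *which subsets of the positive integers can be the set of horizons at which it exists?* The answer shows whether success persists as $M$ grows, and what it takes to know that a search for $M$ may stop.

**Related Literature.** Converse finite-step theorems show that every sufficiently large horizon works for an exponentially stable autonomous system [GGLW14]. They lead to nonconservative dissipativity and small-gain conditions for networks [GL15, NGG+18]. Finite-step control Lyapunov functions are studied in [NGGW19] and used for distributed predictive control in [NS26]. In those two works, inputs act at all $M$ steps.

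Linear recurrences are a known obstacle to deciding control problems such as reachability [FOP+19]. Ouaknine and Worrell [OW14] showed that deciding positivity of recurrences of order six would have major consequences in Diophantine approximation. For orbits of a matrix, reachability of semialgebraic sets is decidable up to dimension three [AOW19] and meets a similar obstacle in dimension four [COW15].

**Our Contributions.** The main result, Theorem 4.2, classifies the horizon sets of rational linear networks. They are exactly the sets of times at which a rational linear orbit visits a semialgebraic set. One inclusion follows from quantifier elimination. For the other, we construct a network with a single input that has the prescribed horizon set, with no exceptional values of $M$.

We also classify the horizon sets in the absence of inputs (Theorem 4.1), and show that the Diophantine obstacle first appears in dimension four (Corollary 5.1 and Theorem 5.2). Two further results concern scalar subsystems. With quadratic supply rates and unconstrained signals, nonquadratic storage functions and nonlinear local feedback add no horizons (Theorem 3.3). A shared simple unstable mode, isolated in modulus, gives an explicit bound on $M$ (Theorem 5.3). The proofs are collected in the Appendix.

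**Recent Works.** The converse results of [GL15, NGG+18] supply a tail of good horizons for stable networks. Our classification covers unstable networks as well and describes the whole set. Two preprints of December 2026 [Bac26, HJ26] give algorithms for positivity of *simple* recurrences, a result also announced by Alpöge and a collaborator. Subject to their correctness, Corollary 5.1 decides the existence of a horizon for diagonalizable rational networks. None of our proofs uses these preprints, and they do not cover the networks of Theorem 5.2.

## 2. Discrete-Time Linear Stochastic Networks

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|x\|_P^2=x^TPx$. Vertical concatenation is denoted by $[x_1;\dots;x_N]$, the all-ones vector by $\mathbf 1$, and coordinate vectors by $\mathsf e_i$. A matrix is *Schur* if all its eigenvalues have modulus less than one. A complex vector is *unimodular* if all its entries have modulus one. Semialgebraic sets are defined by polynomials with rational coefficients.

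### 2.2. Networks and $M$-Sampled Systems

Consider subsystems
$$x_i(k+1)=A_ix_i(k)+B_i\nu_i(k)+D_i\mathsf w_i(k)+R_i\varsigma_i(k),\qquad i\in\{1,\dots,N\},$$
with states $x_i\in\mathbb R^{n_i}$, unconstrained inputs and i.i.d. noise, coupled through $\mathsf w=Gx$. Put
$$n=\textstyle\sum_i n_i,\qquad A=\mathsf{diag}(A_i)+\mathsf{diag}(D_i)G,\qquad B=\mathsf{diag}(B_i).$$
Every matrix $A$ arises in this way, so we call the partitioned pair $(A,B)$ a *network*. It is *rational* if $A$ and $B$ are rational. Subsystem $i$ is *scalar* if $n_i=1$, and *actuated* if $B_i\ne0$. Block-diagonal matrices always conform to the partition.

Following [LSZ19, Assumption 1], external inputs vanish except at the times $k+M-1$, where $k$ is a multiple of $M$. Let $\tilde A_i$ be the $i$th diagonal block of $A^M$, and put $G_a=A^M-\mathsf{diag}(\tilde A_i)$. The *auxiliary subsystems* are
$$x_i(k+M)=\tilde A_ix_i(k)+B_i\nu_i(k+M-1)+w_i(k)+\tilde\varsigma_i(k),\qquad w=G_ax,\tag{2.1}$$
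where $\tilde\varsigma_i(k)$ is the noise accumulated over the $M$ steps.

### 2.3. Linear Recurrence Sequences

A *linear recurrence sequence* (LRS) is a sequence $u(M)=c^TJ^Mb$, $M\ge1$, with rational $J,b,c$. It is an *integer* LRS if these data are integral, and *simple* if $J$ is diagonalizable over $\mathbb C$. Direct sums and Kronecker products show that each of these classes is closed under sums and products. Allowing a singular $J$ affects only finitely many initial terms.

**Definition 2.1.** A *recurrence set* is a set of the form
$$H=\bigcup_{j=1}^m\ \bigcap_{l=1}^r\ \{M\ge1: u_{jl}(M)\ge0\},\tag{2.2}$$
where $m,r\ge1$ and the $u_{jl}$ are integer LRS.

Clearing denominators in $J,b,c$ preserves the signs of an LRS. For an integer LRS, $u<0$ is equivalent to $-u-1\ge0$. Hence the recurrence sets are exactly the finite Boolean combinations of sign sets of LRS. Equivalently, they are the sets
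$$\{M\ge1:J^Mb\in S\},\qquad J,b\text{ rational},\ S\text{ semialgebraic}.\tag{2.3}$$
These translations are effective.

The *point-to-semialgebraic orbit problem* asks whether (2.3) is nonempty. The *Positivity Problem* asks whether an integer LRS is everywhere nonnegative.

## 3. Finite-Step Storage Functions and Admissible Horizons

The next definition writes Assumption 3 of [LSZ19], and the matrix inequality in Theorem 4.5 of that paper, as inequalities between quadratic forms.

**Definition 3.1.** A horizon $M\ge1$ is *admissible* if there are matrices $P_i\succ0$ and $K_i$, quadratic forms $s_i$, and constants $\pi_i,\mu_i>0$ and $\hat\kappa_i\in(0,1)$ such that, with $F_i=\tilde A_i+B_iK_i$,
$$\|F_ie_i+\omega_i\|_{P_i}^2+\pi_i\big(\|F_ie_i\|_{P_i}^2+\|\omega_i\|_{P_i}^2\big)\le\hat\kappa_i\|e_i\|_{P_i}^2+s_i(\omega_i,e_i)\tag{3.1}$$
for all $i,e_i,\omega_i$, and
$$\sum_{i=1}^N\mu_i\,s_i\big((G_ae)_i,e_i\big)\le0\qquad\text{for all }e\in\mathbb R^n.\tag{3.2}$$
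The set of admissible horizons is denoted by $\mathcal H(A,B)$.

At an admissible horizon, $\|x_i-\hat x_i\|_{P_i}^2$ is a finite-step stochastic storage function between subsystem $i$ and its finite MDP. The weighted sum of these functions gives the probabilistic closeness guarantee for the network [LSZ19, Theorems 5.7, 4.5 and 3.2].

The following lemma is an instance of the known equivalence between compositional dissipativity and separable Lyapunov functions for linear systems (cf. [MLAP15]).

**Lemma 3.2.** *A horizon $M$ is admissible if and only if there are block-diagonal $P\succ0$ and $K$ with*
$$(A^M+BK)^TP(A^M+BK)\prec P.\tag{3.3}$$

For scalar subsystems, (3.3) says that
$$\|T(A^M+BK)T^{-1}\|<1\quad\text{for some positive diagonal }T.\tag{3.4}$$
The feedback can then change only the diagonal entries belonging to actuated subsystems.

The general theory in [LSZ19] also permits nonquadratic storage functions and nonlinear local feedback. Incremental passivability [LSZ19, Definition 5.1], together with the first hypothesis of [LSZ19, Theorem 4.5], implies inequality (3.5) below. For scalar subsystems with unconstrained states and inputs, this generality yields no further horizons.

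**Theorem 3.3.** *Let all subsystems be scalar and fix $M$. Suppose that there are Borel functions $V_i:\mathbb R^2\to\mathbb R_{\ge0}$, Borel feedbacks $h_i$, constants $c_i,\mu_i>0$, and quadratic forms $s_i$ satisfying (3.2), such that for all $x,x',w,w'\in\mathbb R$,*
$$\mathbb E\big[V_i(x^+,x'^+)\big]-V_i(x,x')\le-c_i(x-x')^2+s_i(w-w',x-x').\tag{3.5}$$
*Here $x^+=\tilde A_ix+B_ih_i(x)+w+\tilde\varsigma_i$, and $x'^+$ is defined from $x',w'$ with the same noise. Then $M$ is admissible.*

## 4. Classification of Horizon Sets

### 4.1. Networks without External Inputs

**Theorem 4.1.** *A set $H\subseteq\mathbb N_{\ge1}$ equals $\mathcal H(A,0)$ for some real network if and only if it is empty, or it is cofinite and contains all positive multiples of its elements. Each such set is attained with scalar subsystems and an integer matrix $A$.*

Thus the horizons $2$ and $3$ can be admissible while $5$ is not. Without inputs, however, only finitely many such gaps can occur.

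### 4.2. Networks with External Inputs

We now state the main result.

**Theorem 4.2.** *For $H\subseteq\mathbb N_{\ge1}$, the following are equivalent.*

1. *$H=\mathcal H(A,B)$ for some rational network.*
2. *$H$ is a recurrence set.*
3. *$H=\mathcal H(A,B)$ for a rational network of scalar subsystems in which*
   - *exactly one subsystem is actuated;*
   - *$A$ has exactly one eigenvalue of modulus at least one, counted with multiplicity;*
   - *for every $M\ge1$, all auxiliary subsystems are stabilizable and $A^M+BK$ is Schur for some diagonal $K$.*

*Each description can be computed from any other. If the sequences in (2.2) are simple, the matrix $A$ in (3) can be chosen diagonalizable.*

In particular, every finite set, every residue class and the zero set of every LRS is a horizon set. So is the complement of the horizon set of any rational network.

**Remark 4.3.** In (3), the sampled network is stabilizable by local feedback at every horizon, and so is each sampled subsystem. What fails outside $H$ is the compositional certificate. By Theorem 3.3, other storage functions cannot restore it.

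The construction uses the unstable mode as an amplifier. Feedback cancels the growing diagonal entry of $A^M$, but the growing off-diagonal entries remain. They close a loop with exponentially decaying modes in which the recurrences are stored. We arrange for the optimally scaled gain of this loop to be less than one exactly when $M\in H$.

## 5. Computation of Admissible Horizons

### 5.1. Existence of a Horizon

The *Horizon Problem* asks whether $\mathcal H(A,B)\ne\emptyset$ for a given rational network. Admissibility of a single $M$ is decidable by Tarski's theorem [Tar51]. Therefore, the problem is decidable on a class of networks exactly when the least admissible horizon, whenever it exists, has a computable upper bound on that class.

We use two published results:

- The point-to-semialgebraic orbit problem is decidable when $J$ has size at most three [AOW19].
- For diagonalizable $J$ of any size, it is decidable with an oracle for the Positivity Problem for simple integer LRS [KKN+23].

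**Corollary 5.1.**

1. *The Horizon Problem and the point-to-semialgebraic orbit problem are equivalent under computable many-one reductions. This remains true for scalar subsystems of which only one is actuated.*
2. *The Horizon Problem is decidable for $n\le3$.*
3. *For diagonalizable $A$, it is Turing-equivalent to the Positivity Problem for simple integer LRS.*

The first case study of [LSZ19] has four scalar subsystems, two of them actuated. That format already contains a number-theoretic obstacle. For real $\xi$, put
$$L(\xi)=\inf_{M\ge1}M\operatorname{dist}(M\xi,\mathbb Z).$$

**Theorem 5.2.** *Suppose that the Horizon Problem is decidable for rational networks of four scalar subsystems, two of them actuated. Then there is an algorithm that, given rational values of $\cos\theta$ and $\sin\theta$ with $\theta/\pi$ irrational, computes $L(\theta/\pi)$ to any prescribed precision.*

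To our knowledge, no such algorithm is known. This notion of hardness is due to [OW14]; see also [COW15]. The new ingredient is the four-subsystem network.

### 5.2. Networks with a Shared Unstable Mode

Let all subsystems be scalar, and let $\lambda$ be a simple eigenvalue of $A$ with eigenvectors $Av=\lambda v$ and $y^TA=\lambda y^T$. Its normalized *participation factors* [PVS82] are
$$p_i=\frac{|v_iy_i|}{\sum_j|v_jy_j|}.$$
We call the mode *shared* if $\bar p:=\max_ip_i<1$.

**Theorem 5.3.** *Consider a real network of scalar subsystems, and let $M$ be admissible. If $\lambda$ is a simple eigenvalue of $A$ whose mode is shared, then*
$$\min_{\lambda'\ne\lambda}|\lambda^M-\lambda'^M|\le\Theta:=2N-1+(1-\bar p)^{-1/2},$$
*where $\lambda'$ ranges over the eigenvalues of $A$. If moreover $|\lambda|>1$ and $\delta:=\min_{\lambda'\neq\lambda}\big||\lambda|-|\lambda'|\big|>0$, then*
$$M\le1+\frac{\log(\Theta/\delta)}{\log|\lambda|}.\tag{5.1}$$

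**Remark 5.4.** Bound (5.1) holds even if every subsystem is actuated. For these networks, the search for $M$ stops at an explicit value. In the construction for Theorem 4.2, the unstable mode has $\bar p=1$.

## 6. Case Study

Consider three scalar subsystems, with arbitrary additive noise and
$$A=\begin{bmatrix}0.15&-0.4&0.4\\1.85&2.4&-0.4\\1.75&2.25&-0.25\end{bmatrix},\qquad B=\mathsf{diag}(0,1,0).$$
Let $\cos\theta=3/5$, $\sin\theta=4/5$ and $\ell=2^M$. The matrix $A^M$ multiplies $x_1+x_2$ by $\ell$, and it multiplies $[x_1;x_3-x_2]$ by
$$\begin{bmatrix}a&b\\c&a\end{bmatrix}:=\ell^{-2}\begin{bmatrix}\cos M\theta&2\sin M\theta\\-\tfrac12\sin M\theta&\cos M\theta\end{bmatrix}.$$
Therefore
$$A^M=\begin{bmatrix}a&-b&b\\\ell-a&\ell+b&-b\\\ell-a+c&\ell+b-a&a-b\end{bmatrix}.$$

By Lemma 8.1(1), admissibility requires
$$|(\ell-a)(\ell+b-a)\,b|<1.\tag{6.1}$$
For $M=1,2,6$, the left side is approximately $1.67$, $1.99$ and $1.32$. For $M=3$, the choices $K_2=-8.111$ and $T=\mathsf{diag}(1,1/9,1/81)$ make the norm in (3.4) less than $0.98$. Hence the least admissible horizon is $3$, and its multiple $6$ is not admissible.

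As $M\to\infty$, the left side of (6.1) equals $2|\sin M\theta|+o(1)$. Conversely, cancel the second diagonal entry by feedback and conjugate by $\mathsf{diag}(1,\ell^{-1},\ell^{-2})$. In the notation of Lemma 8.1, the result is $\mathsf C_3(2\sin M\theta)+O(\ell^{-1})$. Thus, for every $\varepsilon>0$ and all large $M$, the horizon is admissible if $|\sin M\theta|\le\frac12-\varepsilon$ and is not admissible if $|\sin M\theta|\ge\frac12+\varepsilon$.

Since $(3+4\mathrm i)/5$ is not a root of unity, $M\theta$ is equidistributed modulo $\pi$ along every arithmetic progression. Hence $\mathcal H(A,B)$ has relative density $\frac2\pi\arcsin\frac12=\frac13$ in every infinite arithmetic progression. In particular, it is not eventually periodic.

## 7. Discussion

We classified the horizon sets of the relaxed dissipativity conditions for rational linear networks. Without inputs, one admissible horizon implies that all large horizons are admissible. With one input, the horizons can reproduce the visits of any rational linear orbit to any semialgebraic set. A general computable bound on the least horizon would therefore decide the point-to-semialgebraic orbit problem, and with it the Positivity Problem.

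These are equivalence and hardness results, and we do not claim undecidability. They concern the certificates of [LSZ19], with inputs at the last step only, and do not exclude abstractions obtained by other methods. The hard networks are also specially structured: Theorem 5.3 gives an explicit bound on an open set of unstable networks of scalar subsystems.

## 8. Appendix

### 8.1. Technical Discussions

**Cycles.** Let $\mathsf C_N(g)$ be the $N\times N$ matrix with ones on the subdiagonal, $g$ in position $(1,N)$, and zeros elsewhere.

**Lemma 8.1.** *Consider $N\ge2$ scalar subsystems.*

1. *If $M$ is admissible, then $|[A^M]_{ii}|<1$ for every unactuated $i$. Moreover, the product of the entries of $A^M$ along any cycle of at least two distinct indices has modulus less than one.*
2. *Suppose that a positive diagonal similarity takes $A^M+BK$ to $\mathsf C_N(g)+E$. If $|g|\le t^N$ and $\|E\|<t^{N-1}(1-t)$ for some $t\in(0,1)$, then $M$ is admissible.*

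*Proof.* Every entry of the matrix in (3.4) has modulus less than one. The quantities in (1) depend on neither $T$ nor $K$, which proves (1). For (2), conjugate by $\mathsf{diag}(1,t,\dots,t^{N-1})$. The resulting norm is at most $t+t^{1-N}\|E\|<1$. ∎

**Polygons.** The next lemma is an integer form of the polygon criterion, which was used for semidefinite relaxations in [DP93].

**Lemma 8.2.** *Let $a$ be an integer vector whose entries sum to one. If $a$ has exactly one positive entry, then $aa^T\succeq\mathsf{diag}(a)$. Otherwise, $a^Tz=0$ for some unimodular $z$.*

*Proof.* Suppose that $a_1$ is the only positive entry. For real $x$,
$$a_1x_1=a^Tx+\sum_{l\ge2}|a_l|x_l,\qquad a_1=1+\sum_{l\ge2}|a_l|.$$
Convexity of the square gives $a_1x_1^2\le(a^Tx)^2+\sum_{l\ge2}|a_l|x_l^2$, which is the first claim.

Otherwise, there are at least two positive entries. Let $\sigma$ be the sum of all positive entries. Then $\sum_l|a_l|=2\sigma-1$, and integrality gives $|a_l|\le\sigma-1$ for every $l$. Reorder the entries so that $|a_1|$ is largest.

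On the torus $|z_l|=1$, the continuous function $|\sum_{l\ge2}a_lz_l|$ attains $\sum_{l\ge2}|a_l|>|a_1|$. Choosing signs successively to oppose the running sum gives a value at most $|a_1|$. Since the torus is connected, the function attains $|a_1|$. A suitable $z_1$ then gives $a^Tz=0$. ∎

### 8.2. Proofs

**Proof (Lemma 3.2).** Suppose that $M$ is admissible, and put $F=A^M+BK$. Set $\omega=G_ae$ in (3.1), so that $F_ie_i+\omega_i=(Fe)_i$. Summing with weights $\mu_i$ and using (3.2) gives (3.3) with $P=\mathsf{diag}(\mu_iP_i)$.

Conversely, assume (3.3). Take $\mu_i=1$, $\pi_i=\pi$ and $\hat\kappa_i=\hat\kappa$, and define $s_i$ by equality in (3.1). The left side of (3.2) becomes
$$\|Fe\|_P^2-\hat\kappa\|e\|_P^2+\pi\big(\|\mathsf{diag}(F_i)e\|_P^2+\|G_ae\|_P^2\big).$$
This form is negative definite when $\hat\kappa$ is close to one and $\pi$ is small. ∎

**Proof (Theorem 3.3).** Fix $i$, write $e=x-x'$, and consider the open set
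$$O=\{\omega\in\mathbb R:s_i(\omega,1)<c_i\}.$$
The noise cancels in $e^+=x^+-x'^+$.

We claim that no $\omega_1,\omega_2\in O$ have the following property: at every $(x,x')$, one of the choices $(w,w')=(\omega_je,0)$ gives $|e^+|\ge|e|$. Suppose that they do. Start from $(x,x')=(1,0)$ and always make the first such choice. Then $|e|\ge1$ at all times. By (3.5), $\mathbb E[V_i]$ is finite and decreases at each step by at least $\min_j(c_i-s_i(\omega_j,1))>0$. This contradicts $V_i\ge0$.

If $B_i=0$, the claim with $\omega_1=\omega_2$ gives $|\tilde A_i+\omega|<1$ on $O$. If $B_i\neq0$, note that the two possible values of $e^+$ are $|\omega_1-\omega_2||e|$ apart. By the claim, any two points of $O$ are less than $2$ apart. Being open, $O$ lies in an open interval of length $2$. In both cases, some $F_i=\tilde A_i+B_iK_i$ satisfies $|F_i+\omega|<1$ on $O$.

By homogeneity, and by continuity at $e=0$,
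$$(F_ie+\omega)^2-e^2\ge0\quad\Longrightarrow\quad s_i(\omega,e)-c_ie^2\ge0.$$
The S-lemma [PT07] states that if $q_1\ge0$ implies $q_2\ge0$ for two quadratic forms, and $q_1$ is somewhere positive, then $q_2\ge pq_1$ for some $p\ge0$. Hence there is $p_i\ge0$ with
$$s_i(\omega,e)\ge c_ie^2+p_i\big((F_ie+\omega)^2-e^2\big).$$
Put $P=\mathsf{diag}(\mu_ip_i)$ and $F=A^M+BK$. Then (3.2) gives $P\succeq F^TPF+\mathsf{diag}(\mu_ic_i)$. Thus $P\succ0$ and (3.3) holds. ∎

**Proof (Theorem 4.1).** If $M\in\mathcal H(A,0)$, then $A^M$ is a strict contraction in some block-diagonal norm $\|\cdot\|_P$. So are all its powers. Moreover, $A$ is Schur, so all sufficiently large powers of $A$ are strict contractions in this norm. This proves necessity.

The empty set and $\mathbb N_{\ge1}$ are attained by $A=1$ and $A=0$. For the other sets, we first realize $\{M:M\nmid m\}$ for each $m\ge1$.

On $\mathbb R^{m+1}$, let $S$ be the shift with $S\mathsf e_p=\mathsf e_{p+1}$ for $0\le p<m$ and $S\mathsf e_m=0$. Put $U=I+\mathsf e_0\mathsf e_m^T$ and $A=USU^{-1}$. For $p<m$,
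$$A^M\mathsf e_p=\begin{cases}\mathsf e_{p+M},&p+M<m,\\ \mathsf e_0+\mathsf e_m,&p+M=m,\\0,&p+M>m,\end{cases}\qquad\text{and}\qquad A^M\mathsf e_m=-A^M\mathsf e_0.$$
Since $[A^m]_{00}=1$, the horizon $m$ is not admissible. Hence no divisor of $m$ is admissible.

Give the indices $0$ and $m$ level zero, and every other index $p$ level $p$. Each arc in the graph of $A^M$ either raises the level by $M$, or leads from level $m-M$ to level zero. A cycle therefore requires $M\mid m$. If $M\nmid m$, then $A^M$ is strictly triangular after a permutation, and diagonal scaling makes its norm less than one. Thus $\mathcal H(A,0)=\{M:M\nmid m\}$.

By (3.4), the horizon set of a direct sum is the intersection of the horizon sets. Finally, a cofinite set $H$ closed under multiples equals the finite intersection $\bigcap_{m\notin H}\{M:M\nmid m\}$. ∎

**Proof (Theorem 4.2).** Clearly (3) implies (1).

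For (1)⇒(2), let $\mathcal S_B$ be the set of matrices $X$ such that $(X+BK)^TP(X+BK)\prec P$ for some block-diagonal $P\succ0$ and $K$. By effective quantifier elimination [Tar51], $\mathcal S_B$ is semialgebraic, with a computable description. Lemma 3.2 gives
$$\mathcal H(A,B)=\{M\ge1:A^M\in\mathcal S_B\}.\tag{8.1}$$
Since $\operatorname{vec}(A^M)=(I\otimes A)^M\operatorname{vec}(I)$, this set has the form (2.3).

It remains to prove (2)⇒(3). Let $H$ be given by (2.2).

*Step 1: encoding $H$ in a matrix sequence.* For each $j$, put $\sigma_j=\sum_lu_{jl}^2$ and
$$a_j(M)=\Big[1+\sigma_j+\sum_lu_{jl};\ -\sigma_j;\ -u_{j1};\ \dots;\ -u_{jr}\Big]\in\mathbb Z^{r+2}.$$
The entries sum to one. The first is positive, because $u^2+u\ge0$ for integers $u$, and the second is nonpositive. Hence $a_j(M)$ has exactly one positive entry if and only if $u_{jl}(M)\ge0$ for all $l$.

An LRS has a computable exponential bound. We can therefore find an integer $\tau\ge2$ with $\|a_j(M)\|^2\le\tau^M/2$ for all $j$ and all $M\ge1$. Put $d=m(r+2)$, $\Delta=[\,I_d\ \ {-I_d}\,]$, and
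$$C(M)=I_d-\tau^{-M}\mathsf{diag}(a_1a_1^T,\dots,a_ma_m^T),\qquad\Gamma(M)=\frac1{4d}\Delta^TC(M)\Delta.$$
Both matrices are positive semidefinite. We claim that:

- **(a)** If $M\notin H$, then $\zeta^*\Gamma(M)\zeta=1$ for some unimodular $\zeta\in\mathbb C^{2d}$.
- **(b)** If $M\in H$, then $\Gamma(M)\preceq W$ for some diagonal $W\succeq\frac1{4d}I$ with $\operatorname{tr}W=1-\tau^{-M}/d$.

If $M\notin H$, every $a_j(M)$ has at least two positive entries. Applying Lemma 8.2 to each block gives a unimodular $z\in\mathbb C^d$ with $C(M)z=z$. Then $\zeta=[z;-z]$ satisfies $\Delta\zeta=2z$, which proves (a).

If $M\in H$, some $a_j(M)$ has exactly one positive entry. By Lemma 8.2,
$$C(M)\preceq Y:=I_d-\tau^{-M}\mathsf{diag}\big(0,\dots,\mathsf{diag}(a_j),\dots,0\big).$$
Here $\operatorname{tr}Y=d-\tau^{-M}$. Also $Y\succeq\frac12I$, since each entry of the integer vector $a_j$ has modulus at most $\|a_j\|^2$. As $\Delta^TY\Delta\preceq2\,\mathsf{diag}(Y,Y)$, the matrix $W=\frac1{2d}\mathsf{diag}(Y,Y)$ proves (b).

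Quadratic forms on unimodular vectors were used in [TÖ98] to prove hardness of computing the structured singular value of a single matrix. Here we must produce the entire sequence $\Gamma(M)$ from the powers of one network matrix.

*Step 2: the network.* The entries of $C(M)$ are LRS. Taking the direct sum of their realizations, write $\frac1{4d}C(M)=C_1J^MC_2$, with rational matrices and $J$ of size $q$. Put $U=\Delta^TC_1$ and $Z=C_2\Delta$. Since $\Delta\mathbf 1=0$,
$$\Gamma(M)=UJ^MZ,\qquad\mathbf 1^TU=0,\qquad Z\mathbf 1=0.$$
Choose integers $\gamma$ and $\lambda$ with
$$\gamma\ge2d+(1+\|U\|+\|Z\|)(1+\|J\|),\qquad\lambda>12d^2\gamma\tau.\tag{8.2}$$

Take $1+4d+q$ scalar subsystems, listed in four groups of sizes $1,2d,2d,q$. Only the first subsystem is actuated, with $B_1=1$. Define
$$v=[1;\mathbf 1;0;0],\qquad y=[1;0;\mathbf 1;0],\qquad\mathcal U=[0;0;U;I_q],\qquad\mathcal Z=[\,0\ \ Z\ \ 0\ \ I_q\,],$$
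and
$$A=\lambda vy^T+\lambda^{-2}\,\mathcal UJ\mathcal Z.$$
We have $y^Tv=1$, $y^T\mathcal U=0$, $\mathcal Zv=0$ and $\mathcal Z\mathcal U=I_q$. Hence $A$ is similar to $\mathsf{diag}(\lambda,\lambda^{-2}J,0)$. With $\ell=\lambda^M$,
$$A^M=\ell vy^T+\ell^{-2}\,\mathcal UJ^M\mathcal Z.\tag{8.3}$$

Conjugating $A^M+BK$ by $\mathsf{diag}(1,\ell^{-1}I,\ell I,I)$ gives
$$\Phi=\begin{bmatrix}\ell+K_1&0&\mathbf 1^T&0\\\mathbf 1&0&0&0\\0&\Gamma(M)&0&0\\0&0&0&0\end{bmatrix}+E,\qquad E=\frac1\ell\begin{bmatrix}0&0&0&0\\0&0&\mathbf 1\mathbf 1^T&0\\0&0&0&UJ^M\\0&J^MZ&0&\ell^{-1}J^M\end{bmatrix}.$$
By (8.2),
$$\|E\|\le\ell^{-1}\big(2d+(1+\|U\|+\|Z\|)\|J\|^M\big)\le(\gamma/\lambda)^M.\tag{8.4}$$

*Step 3: every admissible horizon lies in $H$.* Suppose that $\|T\Phi T^{-1}\|<1$, where $T$ is positive diagonal. Normalize it as $T=\mathsf{diag}(1,T_2,T_3,T_4)$. The blocks in positions $(2,1)$, $(1,3)$ and $(3,2)$ involve neither $E$ nor $K_1$, and they give
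$$\|T_2\mathbf 1\|<1,\qquad\|T_3^{-1}\mathbf 1\|<1,\qquad\|T_3\Gamma(M)T_2^{-1}\|<1.$$
For unimodular $\zeta$, we have $\|T_2\zeta\|=\|T_2\mathbf 1\|$ and $\|T_3^{-1}\zeta\|=\|T_3^{-1}\mathbf 1\|$. Consequently,
$$|\zeta^*\Gamma(M)\zeta|\le\|T_3^{-1}\zeta\|\,\|T_3\Gamma(M)T_2^{-1}\|\,\|T_2\zeta\|<1.$$
By (a), $M\in H$.

*Step 4: every $M\in H$ is admissible.* Take $W$ from (b), and put
$$t=(\operatorname{tr}W)^{1/3}\le1-\frac{\tau^{-M}}{3d},\qquad K_1=-\ell,\qquad T_2=(W/t)^{1/2},\qquad T=\mathsf{diag}(1,T_2,T_2^{-1},I).$$
Then $\|T_2\mathbf 1\|^2=\operatorname{tr}W/t=t^2$. Since $0\preceq\Gamma(M)\preceq W$, we also have $\|T_2^{-1}\Gamma(M)T_2^{-1}\|\le t$. The three nonzero blocks of $T(\Phi-E)T^{-1}$ lie in distinct block rows and distinct block columns. This matrix therefore has norm at most $t$.

The diagonal entries of $T_2$ lie in $[(4d)^{-1/2},1]$, so $\|T\|\|T^{-1}\|\le4d$. By (8.4) and (8.2),
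$$\|T\Phi T^{-1}\|\le1-\frac{\tau^{-M}}{3d}+4d\Big(\frac\gamma\lambda\Big)^M<1.$$
Thus $\mathcal H(A,B)=H$.

*Step 5: the remaining properties.* Since $\lambda^{-2}\|J\|<1$, the only eigenvalue of $A$ of modulus at least one is the simple eigenvalue $\lambda$. Each unactuated diagonal entry of $A^M$ is zero or a diagonal entry of $\ell^{-2}J^M$. Hence every auxiliary subsystem is stabilizable.

For any $M$, let $F=A^M-\ell\,\mathsf e_1\mathsf e_1^T$ and $s=v-\mathsf e_1$. Then $F\mathsf e_1=\ell s$ and $Fs=0$, so $F$ is nilpotent on $\operatorname{span}\{\mathsf e_1,s\}$. The Schur matrix $\ell^{-2}\mathcal UJ^M\mathcal Z$ vanishes on this subspace. By (8.3), it induces the same map as $F$ on the quotient. Therefore $F$ is Schur.

All steps are effective. If the $u_{jl}$ are simple, so are the entries of $C(M)$. Then $J$, and hence $A$, can be chosen diagonalizable. ∎

**Proof (Corollary 5.1).** Part (1) follows from Theorem 4.2 and (2.3).

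For (2), let $J$ represent multiplication by $z$ modulo the characteristic polynomial of $A$, in the basis $1,z,\dots,z^{n-1}$. By the Cayley–Hamilton theorem, $A^M=\sum_{j=0}^{n-1}(J^M\mathsf e_0)_jA^j$. Thus (8.1) is an orbit problem in dimension $n\le3$, and [AOW19] applies.

For (3), the matrix $I\otimes A$ is diagonalizable whenever $A$ is, so [KKN+23] gives one reduction. Conversely, let $u$ be a simple integer LRS. Theorem 4.2 realizes $\{M:-u(M)-1\ge0\}$ with a diagonalizable $A$. This set is empty exactly when $u$ is everywhere nonnegative. ∎

**Proof (Theorem 5.2).** Put $\phi(M)=M\arcsin|\sin M\theta|$ and $\phi_*=\inf_M\phi(M)$. Then $\phi_*=\pi L(\theta/\pi)\in[0,2]$.

Fix a rational $r\in(0,2]$ and an integer $\lambda\ge2$, and write $t=1-1/\lambda$. We show how to certify one of the inequalities
$$\phi_*\le r/t^3,\qquad\phi_*\ge rt^4.\tag{8.5}$$
Since $t$ can be taken arbitrarily close to one, bisection then approximates $\phi_*$ to any precision.

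*The network.* As $\sin M\theta$ never vanishes, we can compute an integer $\beta$ with
$$|\cos M\theta+\beta\sin M\theta|\ge\lambda^{3M}\qquad\text{for }1\le M\le8\lambda.\tag{8.6}$$
Define
$$\Omega=\begin{bmatrix}\beta&1/r\\-r(1+\beta^2)&-\beta\end{bmatrix},\qquad Q=\lambda^{-3}(\cos\theta\,I+\sin\theta\,\Omega).$$
Since $\Omega^2=-I$, we have, with $\ell=\lambda^M$,
$$Q^M=\ell^{-3}(\cos M\theta\,I+\sin M\theta\,\Omega)=:\begin{bmatrix}a&b\\c&d\end{bmatrix}.$$
Let $B=\mathsf{diag}(0,1,1,0)$. Let $A$ be the rational matrix that multiplies $[x_1+x_2;x_3]$ by $\lambda\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ and multiplies $[x_1;x_4-x_3]$ by $Q$. Then
$$A^M=\begin{bmatrix}a&0&-b&b\\\ell-a&\ell&b&-b\\M\ell&M\ell&\ell&0\\M\ell+c&M\ell&\ell-d&d\end{bmatrix}.$$
Apply the assumed decision procedure to $(A,B)$.

*Case 1: some $M$ is admissible.* Lemma 8.1(1) gives
$$|a|<1,\qquad|d|<1,\qquad|(\ell-a)\,M\ell\,(\ell-d)\,b|<1.$$
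The first inequality and (8.6) imply $M>8\lambda$. Since $\ell-1\ge t\ell$ and $b=\ell^{-3}\sin(M\theta)/r$, the three inequalities give $M|\sin M\theta|<r/t^2\le8$. In particular, $|\sin M\theta|<1/\lambda$. Using $\arcsin x\le x/(1-x)$ on $[0,1)$, we obtain $\phi(M)<r/t^3$. This certifies the first inequality in (8.5).

*Case 2: no $M$ is admissible.* Cancel the second and third diagonal entries of $A^M$ by feedback, and conjugate by $\mathsf{diag}(1,\ell^{-1},M^{-1}\ell^{-2},M^{-1}\ell^{-3})$. The result is
$$\begin{bmatrix}a&0&-bM\ell^2&bM\ell^3\\1-a/\ell&0&bM\ell&-bM\ell^2\\\ell^{-1}&1&0&0\\\ell^{-2}+c/(M\ell^3)&\ell^{-1}&1-d/\ell&d\end{bmatrix}=\mathsf C_4\Big(\frac{M\sin M\theta}{r}\Big)+E_M.$$
The numbers $a,b,c,d$ have modulus at most $(1+\|\Omega\|)\ell^{-3}$. Hence $\|E_M\|\le c_0M\lambda^{-M}$ for a computable $c_0$. Compute $M_1$ such that $\|E_M\|<t^3(1-t)$ for all $M\ge M_1$. Since no horizon is admissible, Lemma 8.1(2) yields
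$$\phi(M)\ge M|\sin M\theta|>rt^4\qquad\text{for all }M\ge M_1.$$

It remains to evaluate the finitely many numbers $\phi(M)$ with $M<M_1$. Because $rt^4<r/t^3$, finite precision suffices either to find one below $r/t^3$ or to verify that all exceed $rt^4$. Either outcome certifies one of the inequalities in (8.5). ∎

**Proof (Theorem 5.3).** By (3.4), $TA^MT^{-1}=\Lambda+F$, where $\Lambda=-BK$ is diagonal and $\|F\|<1$. Denote the diagonal entries of $\Lambda$ by $\Lambda_j$.

For $s\in[0,1]$, the eigenvalues of $\Lambda+sF$ lie in the union of the open unit discs centered at the $\Lambda_j$. By continuity in $s$, each connected component of this union contains as many eigenvalues of $A^M$ as centers, counted with multiplicity. We can therefore number the eigenvalues $\lambda_1,\dots,\lambda_N$ of $A$ so that
$$|\lambda_j^M-\Lambda_j|\le2N-1\qquad\text{for all }j.$$

Let $\lambda=\lambda_i$ and $R=\min_{j\ne i}|\lambda^M-\lambda_j^M|-(2N-1)$. If $R\le1$, the first assertion holds. Otherwise, use $|\lambda^M-\Lambda_j|\ge R$ for $j\neq i$. The vector $\hat v=Tv$ satisfies $(\lambda^MI-\Lambda)\hat v=F\hat v$, so
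$$(R^2-1)\sum_{j\ne i}|\hat v_j|^2\le|\hat v_i|^2.$$
The same inequality holds for $\hat y=T^{-1}y$, with $F^T$ in place of $F$.

Since $\hat v_j\hat y_j=v_jy_j$, the Cauchy–Schwarz inequality gives $(R^2-1)(1-p_i)\le p_i$. Thus $R^2\le(1-p_i)^{-1}\le(1-\bar p)^{-1}$, which proves the first assertion. Finally,
$$|\lambda^M-\lambda_j^M|\ge\big||\lambda|^M-|\lambda_j|^M\big|\ge|\lambda|^{M-1}\delta\qquad\text{for }j\ne i,$$
and (5.1) follows. ∎
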